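# A Simpler Proof that Invariant and Uniform Embeddings Nearly Minimize the Maximum Manifold Capacity Representations Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum Manifold Capacity Representations (MMCR) is a self-supervised method that maximizes the nuclear norm of a $P\times D$ matrix of averaged embeddings. Schaeffer et al. (2024) showed that invariant, uniformly distributed embeddings reach the optimum up to a relative error $O(m/M)$, where $m=\min(P,D)$ and $M=\max(P,D)$. Their proof has failure probability $2e^{-m}$ and imports two theorems on extreme singular values, one for wide matrices and one for tall matrices. We give a short, self-contained proof that covers both shapes at once. We rescale the rows to obtain a Gaussian matrix, apply Gram–Schmidt, and average the rescaling away. The only concentration estimate needed comes from substituting $x=2y$ in a one-dimensional integral. The result is also stronger: the relative error is at most $3m/M$, except with probability $e^{-m^2}$.

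## 1 Introduction

Multi-view self-supervised learning (MVSSL) trains a network on several randomly transformed copies of each unlabeled datum. Many MVSSL objectives reward two properties: copies of one datum should have similar embeddings, and embeddings of different data should spread over the hypersphere [1, 2]. MMCR, introduced by Yerxa et al. [3], has no separate term for either property. Its objective is a single nuclear norm.

The main theorem of Schaeffer et al. [4, Theorem 3.5] connects these viewpoints by showing that embeddings with both properties nearly minimize the MMCR loss. Their proof confines every singular value of a random matrix to a short interval, using Theorems 5.39 and 5.58 of Vershynin [5]. Those two theorems carry the difficulty. They rest on sub-gaussian and sub-exponential tail bounds, nets of the sphere, union bounds and, for wide matrices, decoupling.

The nuclear norm is a sum, however, and we can bound it without locating any individual singular value. This paper makes two contributions:

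1. We prove the theorem by one argument for all $P$ and $D$. We use only basic linear algebra, the rotation invariance of the Gaussian distribution, and the inequalities of Cauchy–Schwarz, Jensen and Markov.
2. With no extra work, we obtain the explicit constant $3$ and reduce the failure probability from $2e^{-\min(P,D)}$ to $e^{-\min(P,D)^2}$.

## 2 Preliminaries

### 2.1 Multi-View Self-Supervised Learning (MVSSL)

A network $f_\theta$ maps inputs to the unit sphere $\mathbb S^{D-1}\subset\mathbb R^D$. A batch consists of $P$ independently sampled data $x_1,\dots,x_P$; the proof in [4] uses this independence as well. Each $x_p$ undergoes $K$ random transformations, and the network sends the resulting views to embeddings $z_p^{(1)},\dots,z_p^{(K)}$.

### 2.2 Maximum Manifold Capacity Representations

Let $C$ be the $P\times D$ matrix whose rows are the centers $c_p=\frac1K\sum_k z_p^{(k)}$. Throughout,

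$$m=\min(P,D),\qquad M=\max(P,D),\qquad\text{so that } mM=PD.$$

The MMCR loss is $\mathcal L_{MMCR}=-\|C\|_*$, where $\|C\|_*$ is the sum of the $m$ singular values of $C$. Each center has length at most $1$, so Cauchy–Schwarz gives $\|C\|_*\le\sqrt m\,\|C\|_F\le\sqrt{Pm}$. The relative gap to this bound, called the *pretraining percent error* in [4], is

$$\varepsilon=1-\frac{\|C\|_*}{\sqrt{Pm}}\ \ge\ 0. \tag{1}$$

We write $\chi_k$ for the law of the length of a standard Gaussian vector in $\mathbb R^k$. Its density on $r>0$ is proportional to $r^{k-1}e^{-r^2/2}$, and its second moment is $k$.

## 3 A Gram–Schmidt Analysis of Maximum Manifold Capacity Representations

We use the two hypotheses of [4], which go back to [1, 2].

**Definition 3.1 (Perfect Reconstruction).** A network has *perfect reconstruction* if, for every datum, all views of that datum receive the same embedding.

**Definition 3.2 (Perfect Uniformity).** A network has *perfect uniformity* if the embedding of a random view of a random datum is uniform on $\mathbb S^{D-1}$.

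Two short propositions prepare for the theorem. The first supplies all of the concentration that we need.

**Proposition 3.3.** *Let $X$ be standard normal, or let $X=Y-\sqrt{k-1}$ with $Y\sim\chi_k$ and $k\ge1$. Then $\mathbb E\,e^{3X^2/8}\le2$.*

*Proof.* Write the density of $X$ as $h(x)e^{-x^2/2}$. In the normal case, $h$ is constant. In the other case, put $a=\sqrt{k-1}$. Then $h$ vanishes for $x\le-a$. For $x>-a$ it is proportional to $(a+x)^{a^2}e^{-ax}$, whose logarithmic derivative is $-ax/(a+x)$.

In both cases $h$ is nondecreasing on $x<0$ and nonincreasing on $x>0$, so $h(2y)\le h(y)$ for all $y$. Substituting $x=2y$,

$$\mathbb E\,e^{3X^2/8}=\int h(x)e^{-x^2/8}\,dx=2\int h(2y)e^{-y^2/2}\,dy\le2\int h(y)e^{-y^2/2}\,dy=2.\qquad\square$$

The second lets us rescale the rows of a matrix at random.

**Proposition 3.4.** *Fix a $P\times D$ matrix $C$. Let $R$ be a random diagonal $P\times P$ matrix with $\mathbb E R_{pp}^2=D$ for every $p$. Let $Q$ be a random $P\times D$ matrix, possibly depending on $R$, whose rows or whose columns are orthonormal. Then*

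$$\mathbb E\operatorname{Tr}(Q^TRC)\le\sqrt D\,\|C\|_*.$$

*Proof.* Take a singular value decomposition $C=\sum_k\sigma_ku_kv_k^T$. Since $\|Qv_k\|_2\le1$,

$$\operatorname{Tr}(Q^TRC)=\sum_k\sigma_k\langle Qv_k,Ru_k\rangle\le\sum_k\sigma_k\|Ru_k\|_2.$$

Each $u_k$ is a fixed unit vector, so $\mathbb E\|Ru_k\|_2^2=D$ and hence $\mathbb E\|Ru_k\|_2\le\sqrt D$. $\square$

**Theorem 3.5.** *Let $f_\theta$ have perfect reconstruction and perfect uniformity. For all $P,D\ge1$, with probability at least $1-e^{-m^2}$, we have $0\le\varepsilon\le3m/M$. Equivalently,*

$$\begin{aligned}P\,(1-3P/D)&\le\|C\|_*\le P&&\text{if }P\le D,\\[2pt] \sqrt{PD}\,(1-3D/P)&\le\|C\|_*\le\sqrt{PD}&&\text{if }P\ge D.\end{aligned}$$

Since $e^{-m^2}\le2e^{-m}$, this contains Theorem 3.5 of [4], including the probability bound obtained in its proof.

Appendix A gives the proof, whose idea is as follows. Giving the rows of $C$ independent $\chi_D$ lengths produces a Gaussian matrix. Its columns are independent as well as its rows, so either shape can be read as $m$ independent vectors in $\mathbb R^M$. Gram–Schmidt describes these vectors by an $m\times m$ triangular matrix with independent entries. Each entry fluctuates by order $1$, so the total squared fluctuation has order $m^2$. The squared Frobenius norm of the matrix is about $mM$, and the ratio of the two is the error $m/M$. Proposition 3.4 carries this estimate back to $C$.

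## 4 Relationship of the Proof to Earlier Work on Random Matrices and Frames

**Sources of the ingredients.** The law of the Gram–Schmidt coefficients of a Gaussian matrix is due to Bartlett [6], and we include its short derivation. The closest work in method is that of Tropp [7], who combines Bartlett's decomposition with Jensen's inequality to compare a random matrix with orthonormal columns to a Gaussian matrix. Jiang [8] and González-Guillén, Palazuelos and Villanueva [9] estimate the distance between a Gaussian matrix and its Gram–Schmidt orthonormalization. Our split into diagonal and off-diagonal terms parallels the one in [9].

Attaching Gaussian lengths to uniform directions and applying Jensen's inequality is a standard device; see the account in [10, Section 2.1]. Proposition 3.3 is a convenient form of the classical fact that $\chi_k$ has sub-gaussian fluctuations, uniformly in $k$.

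What we add is the way these ingredients combine, in particular inequality (3) below, which bounds the percent error by a conditional mean of a sum of independent squares. The conditional mean matters. Simply approximating $\sqrt D\,C$ by the Gaussian matrix would cost a squared Frobenius error of order $P$, which exceeds the allowed $O(D^2)$ once $P\gg D^2$.

**Other routes.** For $P\ge D$, the theorem says that random unit vectors form a nearly tight frame. Goyal, Vetterli and Thao [11] proved this in mean square, and Ehler [12, Corollary 3.21] gives the identity

$$\mathbb E\left\|\tfrac1PC^TC-\tfrac1DI\right\|_F^2=\tfrac1P\left(1-\tfrac1D\right).$$

Calculations of this kind yield the right order for $\mathbb E\,\varepsilon$. Following them with Markov's or Chebyshev's inequality, however, does not reach the exponentially small failure probability of [4].

Kwok, Lau and Ramachandran [13] and Ballas, Karabatman and Needham [14, Theorem 2.1] use the matrix Bernstein inequality instead. That route also imports a matrix concentration theorem, and its dimensional prefactor costs a factor of $\log D$ in the resulting bound on $\varepsilon$.

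## 5 Discussion

The near-optimality of invariant, uniform embeddings for MMCR reduces to a statement about $m(m+1)/2$ independent scalar variables. This reduction removes the nets, the union bounds, the decoupling and the separate arguments for $P\le D$ and $P\ge D$. It also explains why the exponent in the failure probability can be taken quadratic in $m$.

The argument relies on exact uniformity, which is the hypothesis of the theorem. The results of [5] remain the appropriate tools for general sub-gaussian embeddings and for sharp control of individual singular values.

## A Proof of Theorem 3.5

Perfect reconstruction gives $c_p=z_p^{(1)}$. By perfect uniformity, the rows of $C$ are therefore independent uniform unit vectors. Let $R$ be diagonal with independent $\chi_D$ entries, independent of $C$. A standard Gaussian vector is a uniform direction times an independent $\chi_D$ length, so $G=RC$ has independent standard normal entries.

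**Orthonormalize.** Let $g_1,\dots,g_m\in\mathbb R^M$ be the rows of $G$ if $P\le D$, and its columns otherwise. They are almost surely linearly independent, and Gram–Schmidt gives

$$g_i=\sum_{j\le i}L_{ij}\,q_j,\qquad q_1,\dots,q_m\text{ orthonormal},\quad L_{ii}>0.$$

Condition on $g_1,\dots,g_{i-1}$ and extend $q_1,\dots,q_{i-1}$ to an orthonormal basis of $\mathbb R^M$. The coordinates of $g_i$ in this basis are independent standard normals. The first $i-1$ are $L_{i1},\dots,L_{i,i-1}$, and the remaining ones form a vector of length $L_{ii}\sim\chi_{M-i+1}$. This joint law does not depend on the conditioning, so all $n=m(m+1)/2$ coefficients $L_{ij}$ are independent. Applying Proposition 3.3 to each of them, we find that

$$T=\sum_{j<i}L_{ij}^2+\sum_i\left(L_{ii}-\sqrt{M-i}\right)^2\qquad\text{satisfies}\qquad\mathbb E\,e^{3T/8}\le2^n. \tag{2}$$

**Average over the row lengths.** Let $Q$ be the $P\times D$ matrix obtained from $G$ by replacing each $g_i$ with $q_i$. Then

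$$\sum_{j\le i}L_{ij}^2=\|G\|_F^2=\sum_pR_{pp}^2,\qquad\sum_iL_{ii}=\operatorname{Tr}(Q^TRC),\qquad\sum_i(M-i)=PD-n.$$

Expanding the squares in $T$ and using $\sqrt{M-i}\,L_{ii}\le\sqrt M\,L_{ii}$ gives

$$T\ge\sum_pR_{pp}^2-2\sqrt M\operatorname{Tr}(Q^TRC)+PD-n.$$

Now fix $C$ and average over $R$. The first term has mean $PD$, and Proposition 3.4 bounds the mean of the trace. Since $\sqrt{MD}\,\|C\|_*=PD(1-\varepsilon)$ by (1),

$$\mathbb E[T\mid C]\ \ge\ 2PD-2\sqrt{MD}\,\|C\|_*-n\ =\ 2PD\,\varepsilon-n. \tag{3}$$

**Conclude.** If $\varepsilon>3m/M$, then (3) and $n\le m^2$ give $\mathbb E[T\mid C]>5m^2$. By Markov's inequality, Jensen's inequality and (2),

$$\Pr\!\left[\varepsilon>\frac{3m}{M}\right]\le e^{-15m^2/8}\,\mathbb E\,e^{\frac38\mathbb E[T\mid C]}\le e^{-15m^2/8}\,\mathbb E\,e^{3T/8}\le e^{-15m^2/8}\,2^{m^2}\le e^{-m^2},$$

where the last step uses $\ln2<7/8$. The bound $\varepsilon\ge0$ always holds by (1). $\blacksquare$
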